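# The Theil-Sen Estimators with Growing Subsamples: Sharp Thresholds for Asymptotic Normality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dang, Peng, Wang and Zhang proved asymptotic normality of the spatial median of the least squares fits to all subsamples of a fixed size $m$, under continuity and centering conditions. We let $m$ tend to infinity with the sample size $n$, at any rate, and drop continuity. The number $d\ge2$ of parameters is fixed, and the covariates and errors are independent with finite variances.

For symmetric errors, the estimator is asymptotically at least as close to the true parameter as least squares, in an explicit norm. The two are equivalent if $m/n^{1/(d+1)}\to\infty$. This order is sharp: for integer data and even $m$, the estimator is exact below it with probability tending to one, and at the threshold it is asymptotically a soft-thresholded least squares estimator. If two covariates have a bounded joint density and the symmetric error has mass $q>0$ at zero, the threshold is $\log n/(2\log(1/q))$.

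For mean-zero errors with three moments and covariates with four, we compute a bias of order $1/m$, without symmetry. When it is nonzero, the threshold is $\sqrt n$. For the slope estimator based on disjoint differences, with at least two covariates and $m=o(n)$, the results stated for symmetric errors need no symmetry, and $q$ becomes the probability of a tie between two errors.

*AMS 2000 subject classification:* primary 62G20; secondary 62G35, 62J05.

*Key words:* concentration function; efficiency; soft thresholding; spatial median; super-efficiency; U-statistics of growing order.

## 1 Introduction

The slope estimator of Theil (1950) and Sen (1968) is the median of the slopes through pairs of observations. Peng, Wang and Wang (2008) showed that it is super-efficient when the error distribution has an atom. It was extended to multiple regression by Zhou and Serfling (2008) and by Dang, Peng, Wang and Zhang (2008), hereafter DPWZ.

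The multivariate Theil-Sen estimator (MTSE) of DPWZ is the spatial median of the least squares fits to all subsamples of size $m$. Their main result, Theorem 9, gives a linear approximation and a normal limit for fixed $m$. It assumes absolute continuity, smoothness of the population criterion, and a centering condition that holds for symmetric errors. For discontinuous symmetric errors they obtain super-efficiency of a slope estimator instead.

DPWZ propose trading robustness for efficiency by moving $m$ up towards $n$, where the MTSE becomes the least squares estimator (LSE). Their limit theorems do not cover this range. Since the LSE is asymptotically normal without continuity or symmetry, one may ask how large $m$ must be before the MTSE is too.

We answer this question for a fixed number $d\ge2$ of parameters and independent covariates and errors with finite variances. For symmetric errors and any $m\to\infty$, Theorem 3 shows that the MTSE is asymptotically no farther from the true parameter than the LSE, in an explicit norm. It also gives a necessary and sufficient condition for the two to be equivalent. Theorems 4 and 5 locate the following thresholds, above which equivalence holds.

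| Model | Threshold for $m$ | Below the threshold |
|---|---|---|
| Symmetric errors, integer data, $m$ even | $n^{1/(d+1)}$ | exact with probability tending to one |
| Symmetric errors with mass $q>0$ at zero, two covariates with a bounded joint density | $\log n/(2\log(1/q))$ | exact with probability tending to one |
| Mean-zero errors with three moments, covariates with four, $b\ne0$ in (8) | $\sqrt n$ | error $(b+o_p(1))/m$ |

The first threshold is the worst case over all symmetric errors and all designs with finite variances. In the first row, and in the second under a mild condition near zero, a single soft-thresholding formula describes the whole transition from super-efficiency to normality.

The closest earlier work on growing subsamples concerns location. DiCiccio and Romano (2022) showed, for normal data, that the median of all subsample means attains the asymptotic variance of the sample mean. Minsker (2023) extended this to other distributions and proved deviation bounds. Minsker and Yao (2026) study Tukey's median of subsample means. We take from this literature the idea that the Hájek projection can dominate a U-statistic of growing order. The bias caused by skewness is also familiar in one dimension, see Hall (1980).

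For a fixed kernel, the limit theory rests on convexity, see Niemiro (1992), Bose (1998) and Brunel (2025), the last of whom also treats non-differentiable criteria. Our thresholding map is that of the group lasso (Yuan and Lin, 2006), and the critical limits have the form found by Knight and Fu (2000) for penalized estimators. Here there is no penalty, and the shrinkage is towards the unknown true parameter. We know of no earlier result giving the comparison with the LSE, the first two thresholds, or the critical limits for a median of subsample estimators.

Section 2 defines the estimators and Section 3 studies their criterion. Super-efficiency is treated in Section 4 and asymptotic normality in Section 5. Section 6 covers outliers and overlapping differences. The lemmas are proved in the appendix.

## 2 The Multivariate Theil-Sen Estimators

In this section, we put two constructions of DPWZ into a common notation. Let
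$$Y_i=\alpha+X_i^\top\beta+\epsilon_i,\qquad i=1,\dots,n,$$
where the $\xi_i=(X_i,\epsilon_i)$ are i.i.d. copies of $(X,\epsilon)$. Throughout, $X\in\mathbb R^p$ is independent of $\epsilon$ and is not concentrated on an affine hyperplane, $\epsilon$ is not constant, and $p$ is fixed. We write $|\cdot|$ for the Euclidean norm and put
$$S(w)=w/|w|,\quad S(0)=0,\qquad J(w)=I-S(w)S(w)^\top .$$

**Estimating the intercept and slopes jointly.** The target is $\vartheta=(\alpha,\beta^\top)^\top$. Put $d=p+1\ge2$, $\ell=m$, $x_i=(1,X_i^\top)^\top$ and $e_i=\epsilon_i$. One least squares fit is computed from each set of $m$ observations.

**Estimating the slopes from differences.** The target is $\vartheta=\beta$, and we require $p\ge2$. Put $d=p$, $\ell=2m$, $x_i=X_{2i-1}-X_{2i}$ and $e_i=\epsilon_{2i-1}-\epsilon_{2i}$. One fit, without intercept, is computed from the differences within each set of $m$ disjoint pairs.

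In both cases $m=m_n\ge d$ and $\ell\le n$. Singular fits are discarded. The MTSE $\hat\vartheta_n$ is any measurable minimizer of the sum of the distances to the remaining fits. We say that $m$ is *growing* if $m\to\infty$ and, in the second construction only, $m=o(n)$.

The error of the fit to $\xi_1,\dots,\xi_\ell$, multiplied by $\sqrt m$, is
$$W=\hat\Sigma^{-1}\zeta,\qquad \hat\Sigma=\frac1m\sum_{i=1}^m x_ix_i^\top,\qquad \zeta=\frac1{\sqrt m}\sum_{i=1}^m x_ie_i .$$
Functions of $W$, including indicators, are set to zero when $\hat\Sigma$ is singular. That event has probability at most $(1-c)^{\lfloor m/d\rfloor}$, where $c>0$ is the probability that $x_1,\dots,x_d$ are linearly independent. Define
$$a_m=P(W=0),\qquad \lambda_n=a_m\sqrt{n/m}.$$

We use two assumptions.

**Assumption S.** The variable $e_1$ is symmetric about zero.

**Assumption M.** $\mathbb E|X|^2<\infty$, $\mathbb E\epsilon^2<\infty$ and $\mathbb Ee_1=0$.

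Assumption S gives $\mathbb ES(W)=0$. For the difference-based estimator it holds for every error distribution.

Under Assumption M, put $\Sigma=\mathbb Ex_1x_1^\top$, $\sigma^2=\mathbb Ee_1^2$ and $V=\sigma^2\Sigma^{-1}$, and let $N\sim\mathcal N(0,V)$. Let $\tilde\vartheta_n$ be the LSE of $\vartheta$ from the whole sample, fitted with an intercept, and write
$$T_n=\sqrt n(\hat\vartheta_n-\vartheta),\qquad L_n=\sqrt n(\tilde\vartheta_n-\vartheta).$$
In both constructions $L_n\Rightarrow N$, and $W\Rightarrow N$ as $m\to\infty$.

Since $d\ge2$, the matrix $H=\mathbb E[J(N)/|N|]$ is finite and positive definite. Put $|t|_H^2=t^\top Ht$ and define the soft-thresholding map
$$\mathcal T_\lambda(y)=\arg\min_t\left\{\tfrac12|t-y|_H^2+\lambda|t|\right\},\qquad\lambda\ge0. \tag{1}$$
As a proximal map, it is 1-Lipschitz for $|\cdot|_H$. Its optimality condition shows that $\mathcal T_\lambda(y)=0$ exactly when $|Hy|\le\lambda$, and that $|\mathcal T_\lambda(y)-y|\le\lambda\|H^{-1}\|$.

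## 3 The Spatial Median Criterion

In this section, we decompose the criterion and state four lemmas about its terms.

For a kernel $f(\xi_1,\dots,\xi_\ell)$, let $U_nf$ be its average over all ordered $\ell$-tuples of distinct observations. Our kernels are symmetric functions of the pairs $(x_ie_i,x_ix_i^\top)$, $i\le m$, so all $\ell$ arguments have the same first projection.

In the decomposition of Hoeffding (1948), passing from the symmetrized kernel to $U_nf$ multiplies the variance of the component of order $k$ by $\binom\ell k/\binom nk\le(\ell/n)^k$. Hence
$$\operatorname{Var}U_nf\le\frac\ell n\operatorname{Var}f,\qquad \operatorname{Var}U_nf\le\frac{\ell^2}n\operatorname{Var}\mathbb E(f\mid\xi_1)+\frac{\ell^2}{n^2}\operatorname{Var}f. \tag{2}$$
For vectors and matrices, the variance means the sum of the variances of the entries.

Let $\delta=\delta_n\ge\sqrt{m/n}$, and put $\bar S_n=U_nS(W)$ and $G_n=\bar S_n/\delta$. Then $\sqrt m(\hat\vartheta_n-\vartheta)/\delta$ minimizes the convex function
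$$M_n(t)=\delta^{-2}U_n(|W-\delta t|-|W|)=U_n\rho(t,W)-t^\top G_n, \tag{3}$$
where
$$\rho(t,w)=\delta^{-2}\left(|w-\delta t|-|w|+\delta t^\top S(w)\right).$$
The function $\rho$ is convex in $t$, with $\rho(0,w)=0$ and $\rho(t,0)=|t|/\delta$. Moreover,
$$\frac{t^\top J(w)t}{2(1+|t|)(\delta+|w|)}\le\rho(t,w)\le\frac{2|t|+|t|^2/2}{\delta+|w|}. \tag{4}$$

This is clear for $w=0$. Otherwise put $A=|w-\delta t|$ and $B=|w|-\delta t^\top S(w)$. Then
$$A-B=\delta^2\rho,\qquad A^2-B^2=\delta^2t^\top J(w)t,\qquad |B|\le A\le|w|+\delta|t|,$$
which gives the lower bound. For the upper bound, add the inequalities $\delta\rho\le2|t|$ and $|w|\rho\le|t|^2/2$. The latter follows from $2|w|A\le|w|^2+A^2$.

If $|f|\le C/(\delta+|W|)$, then (2) gives
$$\operatorname{Var}U_nf\le2C^2\,\mathbb E\left[\frac{\delta^2}{(\delta+|W|)^2};\,f\ne0\right]. \tag{5}$$
When $\delta\to0$, this tends to zero if $W\Rightarrow N$. It also does so if $m$ is constant and $f$ vanishes on $\{W=0\}$.

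We use two facts from Hjort and Pollard (1993). First, pointwise convergence in probability of random convex functions to a finite limit is uniform on compact sets. Second, if $M$ is convex and
$$\sup_{|t-t_0|\le r}|M(t)-Q(t)|<\tfrac12\inf_{|t-t_0|=r}\{Q(t)-Q(t_0)\}, \tag{6}$$
then all minimizers of $M$ lie within distance $r$ of $t_0$.

**Fits close to the true parameter.** The following condition says that fits which are close to $\vartheta$, but not equal to it, contribute little to the criterion.

**Condition U.** $\lim_{\eta\downarrow0}\limsup_nu_n(\eta)=0$, where
$$u_n(\eta)=\mathbb E\left[(\delta+|W|)^{-1};\,0<|W|\le\eta\right].$$

For constant $m$ and $\delta\to0$, it is equivalent to $\mathbb E[|W|^{-1};W\ne0]<\infty$. Write $F(s)=P(|e_1|\le s)$ and $q=F(0)$.

**Lemma 1.** *Suppose Assumption M holds and $m\to\infty$. Then $a_m=O(m^{-d/2})$, and the following hold.*

1. *If $m^{-d/2}/\delta\to0$, then Condition U holds.*
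2. *If $x_1e_1$ takes values in a discrete subgroup of $\mathbb R^d$, then Condition U holds.*
3. *If $\epsilon$ has a bounded density, then Condition U holds and $a_m=0$.*
4. *If two coordinates of $X$ have a bounded joint density, then $a_m=q^m(1+o(1))$. Moreover, there is $c_1>0$, depending only on the error distribution, such that Condition U holds whenever*
$$\delta^{-1}\left\{F(\exp(-c_1m))^m-q^m\right\}\to0. \tag{7}$$

**The linear term.** The next lemma connects the sign statistic with least squares.

**Lemma 2.** *Suppose Assumption M holds, $m\to\infty$ and $m=o(n)$. Then*
$$\sqrt{n/m}\,\{\bar S_n-\mathbb ES(W)\}=HL_n+o_p(1).$$

When third moments exist, put $\omega(s)=|s|^{-d-1}\exp(-s^\top Vs/2)$ and
$$b=-\frac{\mathbb E\epsilon^3}{6}\left(\int ss^\top\omega(s)\,ds\right)^{-1}\int \mathbb E(s^\top\Sigma^{-1}x_1)^3\,s\,\omega(s)\,ds. \tag{8}$$

**Lemma 3.** *In the joint construction, suppose $\mathbb E\epsilon=0$, $\mathbb E|\epsilon|^3<\infty$ and $\mathbb E|X|^4<\infty$. Then $\sqrt m\,\mathbb ES(W)\to Hb$ as $m\to\infty$.*

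No non-lattice condition is needed in Lemma 3. Subsamples of size comparable to $n$ require a separate argument.

**Lemma 4.** *In the joint construction, suppose Assumption M holds and $\liminf m/n>0$. Then $T_n-L_n=o_p(1)$.*

## 4 Super-efficiency

In this section, we find the probability that the estimator is exact. The proof starts from the classical condition for a data point to be the spatial median, see Vardi and Zhang (2000).

**Theorem 1.** *(Probability of exact recovery.) Suppose Assumption S holds. If $\lambda_n\to\infty$, then $P(\hat\vartheta_n=\vartheta)\to1$. If Assumption M also holds and $m$ is growing, then, for any behavior of $\lambda_n$,*
$$P(\hat\vartheta_n=\vartheta)=P(|HN|\le\lambda_n)+o(1). \tag{9}$$

**Proof.** Take $\delta=\sqrt{m/n}$ and put $\hat\lambda_n=\delta^{-1}U_n\mathbf 1\{W=0\}$. By (3),
$$M_n(t)\ge(\hat\lambda_n-|G_n|)|t|.$$
The derivative of $M_n$ at zero in a unit direction $v$ is $\hat\lambda_n-v^\top G_n$. Thus
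$$\{|G_n|<\hat\lambda_n\}\subset\{\hat\vartheta_n=\vartheta\}\subset\{|G_n|\le\hat\lambda_n\}. \tag{10}$$
By (2), $\mathbb E|G_n|^2\le2$ and $\mathbb E(\hat\lambda_n-\lambda_n)^2\le2a_m$. This proves the first claim.

For the second, pass to a subsequence along which $m/n$ converges. If the limit is zero, Lemmas 1 and 2 give
$$|G_n|-(\hat\lambda_n-\lambda_n)\Rightarrow|HN|.$$
The limit has a continuous distribution function, so the distribution functions converge uniformly and (9) follows from (10). If the limit of $m/n$ is positive, both sides of (9) tend to zero by Lemmas 1 and 4. □

## 5 Asymptotic normality

In this section, we first prove a stochastic approximation that allows both an atom and a growing $m$. We then compare the MTSE with the LSE and compute the thresholds.

**Theorem 2.** *(Stochastic approximation.) Let $\sqrt{m/n}\le\delta\to0$. Suppose $|\mathbb ES(W)|=O(\delta)$ and Condition U holds. Consider either of two cases:*

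*(a) $m$ is constant, and $H_*=\mathbb E[J(W)/|W|;\,W\ne0]$;*

*(b) $m\to\infty$, Assumption M holds, and $H_*=H$.*

*Then $H_*$ is positive definite and*
$$\sqrt m(\hat\vartheta_n-\vartheta)=\arg\min_t\left\{\tfrac12t^\top H_*t+a_m|t|-t^\top\bar S_n\right\}+o_p(\delta). \tag{11}$$

**Proof.** Given a nonsingular design, $W$ is a surjective linear image of independent nonconstant variables. It is therefore not concentrated on a line, so $H_*$ is positive definite in case (a) too.

Let $W_\infty=W$ in case (a) and $W_\infty=N$ in case (b), and put
$$H^\eta=\mathbb E\left[J(W_\infty)/|W_\infty|;\,|W_\infty|>\eta\right].$$
By Taylor's formula, $\rho(t,w)\to t^\top J(w)t/(2|w|)$ uniformly on $|w|>\eta$. Together with (5) and convexity, this gives
$$U_n[\rho(t,W);\,|W|>\eta]\to\tfrac12t^\top H^\eta t \tag{12}$$
in probability, uniformly on compact sets.

By (4) and Markov's inequality, Condition U controls the part with $0<|W|\le\eta$. Letting $\eta\downarrow0$, we obtain
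$$U_n[\rho(t,W);\,W\ne0]\to\tfrac12t^\top H_*t$$
in the same sense. Also, $G_n=O_p(1)$ by (2).

If $m$ is constant and $a_m>0$, then $U_n\mathbf 1\{W=0\}\to a_m$ and $\bar S_n\to0$ in probability. As in (10), the left side of (11) and the minimizer on its right both vanish with probability tending to one.

In all other cases $a_m\to0$, so (2) gives $\delta^{-1}U_n\mathbf 1\{W=0\}=a_m/\delta+o_p(1)$. Hence $M_n-Q_n\to0$ in probability, uniformly on compact sets, where
$$Q_n(t)=\tfrac12t^\top H_*t+(a_m/\delta)|t|-t^\top G_n.$$
The minimizer $t_n$ of $Q_n$ is $O_p(1)$, and
$$Q_n(t)-Q_n(t_n)\ge\tfrac12(t-t_n)^\top H_*(t-t_n).$$
By (6), every minimizer of $M_n$ is $t_n+o_p(1)$. Multiplying by $\delta$ gives (11). □

**Remark 1.** The hypotheses of Theorem 9 of DPWZ give $a_m=0$, $\mathbb E|W|^{-1}<\infty$ and $\mathbb ES(W)=0$. Case (a) then yields their linear approximation. That case belongs to the standard theory of convex M-estimation, and our contribution concerns growing $m$.

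The next theorem is the main result. In Theorems 3 and 4, $\delta=\sqrt{m/n}$.

**Theorem 3.** *(Comparison with least squares.) Suppose Assumptions S and M hold and $m$ is growing.*

*(a) With no further condition, $T_n=O_p(1)$ and*
$$|T_n|_H^2+|T_n-L_n|_H^2\le|L_n|_H^2+o_p(1). \tag{13}$$

*(b) If Condition U holds, then*
$$T_n=\mathcal T_{\lambda_n}(L_n)+o_p(1). \tag{14}$$

*(c) The following are equivalent: (i) $T_n\Rightarrow\mathcal N(0,V)$; (ii) $T_n-L_n=o_p(1)$; (iii) Condition U holds and $\lambda_n\to0$.*

**Proof.** Statement (iii) says that $\mathbb E[(\delta+|W|)^{-1};|W|\le\eta_n]\to0$ for every sequence $\eta_n\to0$. All assertions can therefore be checked along subsequences on which $m/n$ converges.

If the limit is positive, (iii) holds because $\delta$ is bounded away from zero and $W\Rightarrow N$. Everything else then follows from Lemma 4. So assume $m=o(n)$. Lemma 2 gives $G_n=HL_n+o_p(1)$.

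(a) Fix $\eta>0$ and put $\Psi_n(t)=U_n[\rho(t,W);|W|\le\eta]$. This function is convex and nonnegative, and vanishes at zero. The convergence (12) does not use Condition U, so, uniformly on compact sets,
$$M_n(t)=\tfrac12t^\top H^\eta t+\Psi_n(t)-t^\top HL_n+o_p(1).$$
Since $H^\eta$ is positive definite, $M_n$ is positive on a large sphere with probability close to one. As $M_n(0)=0$, convexity gives $T_n=O_p(1)$.

For $0<s<1$ we have $M_n(T_n)\le M_n(sT_n)$ and $\Psi_n(sT_n)\le s\Psi_n(T_n)$. Substitute the expansion and divide by $1-s$ to obtain
$$\tfrac{1+s}2\,T_n^\top H^\eta T_n+\Psi_n(T_n)\le T_n^\top HL_n+o_p(1).$$
Because $T_n$ is tight, we may let $s\uparrow1$:
$$T_n^\top H^\eta T_n+\Psi_n(T_n)\le T_n^\top HL_n+o_p(1). \tag{15}$$
Drop $\Psi_n$ and let $\eta\downarrow0$. This gives $|T_n|_H^2\le T_n^\top HL_n+o_p(1)$, which is (13).

(b) Theorem 2 gives $T_n=\mathcal T_{\lambda_n}(H^{-1}G_n)+o_p(1)$. Now use the Lipschitz property of (1).

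(c) By (b), (iii) implies (ii), and (ii) clearly implies (i).

Assume (i). Any joint subsequential limit $(T,L)$ of $(T_n,L_n)$ satisfies $|T|_H^2+|T-L|_H^2\le|L|_H^2$ almost surely. Both marginals are $\mathcal N(0,V)$, so taking expectations gives $T=L$. This proves (ii).

Finally assume (ii), and put $J_n^\eta=\mathbb E[J(W)/(\delta+|W|);|W|\le\eta]$. By (5), the corresponding U-statistic is $J_n^\eta+o_p(1)$. The lower bound in (4) and inequality (15) give
$$T_n^\top J_n^\eta T_n\le2(1+|T_n|)\,T_n^\top(H-H^\eta)T_n+o_p(1).$$
Since $T_n$ has a nonsingular normal limit, there are $c,C>0$ such that
$$P(|v^\top T_n|\ge c,\ |T_n|\le C)\ge\tfrac12$$
for all unit vectors $v$ and all large $n$. Taking for $v$ a leading eigenvector of $J_n^\eta$ yields
$$\limsup_n\|J_n^\eta\|\le C'\|H-H^\eta\|,$$
with $C'$ independent of $\eta$. The right side tends to zero as $\eta\downarrow0$. As $\operatorname{tr}J_n^\eta\ge(d-1)\{\lambda_n+u_n(\eta)\}$, statement (iii) follows. □

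**The thresholds.** We call the MTSE *equivalent to the LSE* when $T_n-L_n=o_p(1)$, and *asymptotically exact* when $P(\hat\vartheta_n=\vartheta)\to1$.

**Theorem 4.** *(Thresholds without continuity.) Suppose Assumptions S and M hold and $m$ is growing.*

*(a) If $m^{d+1}/n\to\infty$, or if $\epsilon$ has a bounded density, then the MTSE is equivalent to the LSE.*

*(b) Suppose $x_1e_1$ takes values in a discrete subgroup of $\mathbb R^d$, as it does for integer covariates and errors. Then (14) holds. Suppose further that $m$ is even or $q>0$. Let $v_0$ be the covolume of the lattice generated by the differences of the support points of $x_1e_1$. Then*
$$\lambda_n\sim\kappa\sqrt{\frac n{m^{d+1}}},\qquad \kappa=\frac{v_0}{(2\pi\sigma^2)^{d/2}\sqrt{\det\Sigma}}.$$
*In that case the MTSE is asymptotically exact if and only if $m^{d+1}/n\to0$, and equivalent to the LSE if and only if $m^{d+1}/n\to\infty$. If $m^{d+1}/n\to\gamma\in(0,\infty)$, then $T_n\Rightarrow\mathcal T_{\kappa/\sqrt\gamma}(N)$.*

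*(c) Suppose two coordinates of $X$ have a bounded joint density. Put $c_q=1/(2\log(1/q))$, with $c_q=0$ when $q=0$. The MTSE is equivalent to the LSE if $\liminf m/\log n>c_q$, and asymptotically exact if $\limsup m/\log n<c_q$. If, in addition, $q>0$ and*
$$P(0<|e_1|\le s)=o(1/\log(1/s)),\qquad s\downarrow0, \tag{16}$$
*then (14) holds for every growing $m$, with $\lambda_n\sim q^m\sqrt{n/m}$.*

**Proof.** (a) Note that $m^{-d/2}/\delta=(n/m^{d+1})^{1/2}$. In either case Lemma 1 gives Condition U and $\lambda_n\to0$, so Theorem 3(c) applies.

(b) Lemma 1(2) and Theorem 3(b) give (14). Let $\Lambda$ be the lattice in the statement and let $z_0$ be a support point of $x_1e_1$. The lattice local limit theorem (Rvačeva, 1962) states that
$$\sup_{z\in mz_0+\Lambda}\Big|m^{d/2}P\Big(\sum_{i\le m}x_ie_i=z\Big)-v_0\,\phi(z/\sqrt m)\Big|\to0,$$
where $\phi$ is the $\mathcal N(0,\sigma^2\Sigma)$ density.

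Symmetry gives $2z_0\in\Lambda$, and if $q>0$ we may take $z_0=0$. In both cases $0\in mz_0+\Lambda$. Singular designs have exponentially small probability, so $a_m\sim\kappa m^{-d/2}$. The remaining claims follow from (9), (14) and Theorem 3(c).

(c) Lemma 1(4) gives $\lambda_n=q^m\sqrt{n/m}\,(1+o(1))$. If $\limsup m/\log n<c_q$, this tends to infinity and Theorem 1 applies.

If $\liminf m/\log n>c_q$, choose $q'\in(q,1)$ with $\liminf m/\log n>c_{q'}$. Eventually $F(\exp(-c_1m))\le q'$, and $\sqrt n\,(q')^m\to0$. Thus (7) holds and $\lambda_n\to0$, so Theorem 3(c) applies.

Under (16), $F(\exp(-c_1m))=q\{1+o(1/m)\}$, so the expression in (7) is $o(\lambda_n)$. Hence (14) holds along any subsequence on which $\lambda_n$ is bounded. Along a subsequence on which $\lambda_n\to\infty$, both $T_n$ and $\mathcal T_{\lambda_n}(L_n)$ vanish with probability tending to one. □

**Remark 2.** Under (16) with $q>0$, the transition in (c) takes place in a window of bounded width. If $m=c_q(\log n-\log\log n)+j_n$ with $j_n$ bounded, then $\lambda_n\sim q^{j_n}/\sqrt{c_q}$.

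**Remark 3.** The parity condition in (b) matters. Take the joint estimator, integer covariates with finite variance, and errors uniform on $\{-1,1\}$. For even $m\to\infty$ with $m^{d+1}=o(n)$, the MTSE is asymptotically exact. For odd $m$, the first coordinate of $\zeta$ cannot vanish, so $a_m=0$. The MTSE is then equivalent to the LSE however slowly $m$ grows.

**Remark 4.** For models outside the cases of Theorem 4, Theorems 1 and 3 still give necessary and sufficient conditions in terms of $W$. We have not reduced them to explicit thresholds.

**The joint estimator without symmetry.** The results above already allow asymmetric errors for the difference-based estimator. For the joint estimator, asymmetry has the following effect.

**Theorem 5.** *(Threshold without symmetry or continuity.) In the joint construction, suppose $\mathbb E\epsilon=0$, $\mathbb E|\epsilon|^3<\infty$ and $\mathbb E|X|^4<\infty$. For every $m\to\infty$ with $m\le n$,*
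$$\hat\vartheta_n=\tilde\vartheta_n+\frac bm+o_p\left(\frac1{\sqrt n}+\frac1m\right). \tag{17}$$
*Hence $T_n\Rightarrow\mathcal N(0,V)$ if $m/\sqrt n\to\infty$, and this condition is necessary when $b\ne0$. If $m/\sqrt n\to\gamma\in(0,\infty)$, then $T_n\Rightarrow\mathcal N(b/\gamma,V)$.*

**Proof.** By Lemma 4 and a subsequence argument, we may assume $m=o(n)$. Take $\delta=\sqrt{m/n}+m^{-1/2}$. Since $d\ge2$, we have $m^{-d/2}=o(\delta)$. Lemma 1 gives Condition U and $a_m=o(\delta)$, and Lemma 3 gives $|\mathbb ES(W)|=O(\delta)$. Theorem 2 and Lemmas 2 and 3 now yield
$$\sqrt m(\hat\vartheta_n-\vartheta)=H^{-1}\bar S_n+o_p(\delta)=\sqrt{m/n}\,L_n+m^{-1/2}b+o_p(\delta).$$
This is (17), from which the other claims follow. □

**Remark 5.** If $\mathbb EX=0$ and $\operatorname{Cov}X=I$, integration in polar coordinates reduces (8) to
$$b=-\frac{\mathbb E\epsilon^3}{2(d+2)\sigma^2}\begin{pmatrix}d\\ \mathbb E(|X|^2X)\end{pmatrix}.$$
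In this case $b\ne0$ whenever $\mathbb E\epsilon^3\ne0$. The slopes are then biased too, unless $\mathbb E(|X|^2X)=0$.

## 6 Robustness considerations

In this section, we show that the results survive two changes to the collection of fits.

**Theorem 6.** *(Outliers and overlapping differences.) Theorems 1–5 remain true in each of the following situations, with $\bar S_n$ and $\tilde\vartheta_n$ defined as before from the original sample.*

*(a) Before the MTSE is computed, $k_n=o(\sqrt{n/m})$ observations are replaced by arbitrary values, which may depend on the sample.*

*(b) The difference-based MTSE uses all sets of $m$ distinct pairs, whether disjoint or not, and $m^3=o(n)$.*

**Proof.** In (a), $k_n$ is eventually zero along any subsequence on which $m/n$ is bounded away from zero. So we may assume $m=o(n)$. The fraction of affected fits is at most $\ell k_n/n$.

In (b), two distinct random pairs intersect with probability $4/(n+1)$. The fraction of sets containing an overlap is therefore at most $2m^2/n$.

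Both fractions are $o(\sqrt{m/n})$, and each term of the average in (3) is bounded by $|t|/\delta$. Thus the new convex criterion differs from $M_n(t)$ by at most $\varepsilon_n|t|$, for a deterministic $\varepsilon_n\to0$.

All the locally uniform expansions above are therefore unchanged. The inclusions (10) hold with $\hat\lambda_n-\varepsilon_n$ on the left and $\hat\lambda_n+\varepsilon_n$ on the right. The proofs use only these facts and convexity. □

Part (b) gives the limit distribution left open in Remark 6 of DPWZ, without symmetry of $\epsilon$. If $m$ is constant, $a_m=0$ and $\mathbb E|W|^{-1}<\infty$, then Theorem 2 and the central limit theorem for U-statistics show that the overlapping estimator satisfies
$$T_n\Rightarrow\mathcal N\left(0,\ 4m\,H_*^{-1}\operatorname{Cov}\{\mathbb E(S(W)\mid\xi_1)\}\,H_*^{-1}\right).$$

## 7 Appendix

In this section, we prove the four lemmas. Constants may depend on the distribution of $(X,\epsilon)$, but not on $m$, $n$ or $\eta$. Put
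$$y_i=\Sigma^{-1}x_ie_i,\qquad W^0=m^{-1/2}\sum_{i\le m}y_i=\Sigma^{-1}\zeta .$$
We use three published bounds.

**(E)** (Esseen, 1968.) If $z_i$ are i.i.d. in $\mathbb R^d$ and not concentrated on an affine hyperplane, then $\sup_aP(|z_1+\dots+z_m-a|\le1)\le Cm^{-d/2}$. Covering a ball by unit balls gives
$$\sup_aP\Big(\Big|m^{-1/2}\sum_{i\le m}z_i-a\Big|\le s\Big)\le C(s+m^{-1/2})^d,\qquad s\ge0.$$

**(RV)** (Rudelson and Vershynin, 2015.) If a random vector has independent coordinates with densities bounded by $K$, its orthogonal projection on any $d$-dimensional subspace has density at most $(CK)^d$, with $C$ absolute.

**(BC)** (Bobkov and Chistyakov, 2014.) If $z_i$ are independent vectors in $\mathbb R^2$ with densities bounded by $K$, then for real $u_i$, not all zero, $\sum u_iz_i$ has density at most $CK/\sum u_i^2$, with $C$ absolute.

**Proof of Lemma 1.** The covariance matrix $\sigma^2\Sigma$ of $x_1e_1$ is nonsingular, so (E) gives $a_m\le P(\zeta=0)=O(m^{-d/2})$.

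Let $R=\operatorname{tr}\hat\Sigma$ and $B=2\operatorname{tr}\Sigma$. Then $|\zeta|\le R|W|$. If $|W|\le\eta$ and $|\zeta|>B\eta$, then $R>B$ and $|W|^{-1}\le R/(B\eta)$. By the law of large numbers in $L^1$, $\mathbb E[R;R>B]\to0$, so this event contributes $o(1)$ to $u_n(\eta)$.

On the remaining event, use $(\delta+|W|)^{-1}\le(1+R)/(\delta+|\zeta|)$. Since $R$ is the average of the $|x_i|^2$, exchangeability gives
$$u_n(\eta)\le\mathbb E\left[\frac{1+|x_1|^2}{\delta+|\zeta|};\,0<|\zeta|\le B\eta\right]+o(1). \tag{18}$$
The same bound holds with both expectations restricted to an event invariant under permutations of $1,\dots,m$.

(1) and (2). Apply (E) to the summands with $i\ge2$:
$$P(|\zeta|\le s\mid x_1,e_1)\le C(s+m^{-1/2})^d.$$
Fix $c>0$. Summing over dyadic shells, and using $d\ge2$, the part of (18) with $|\zeta|\ge cm^{-1/2}$ is at most $C\eta^{d-1}$. The other part is at most $Cm^{-d/2}/\delta$, which proves (1). In (2), that part vanishes if $c$ is the length of a shortest nonzero element of the subgroup.

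(3) Write $W=\hat\Sigma^{-1/2}O\mathbf e$, where $\mathbf e=(e_1,\dots,e_m)^\top$ and
$$O=m^{-1/2}\hat\Sigma^{-1/2}(x_1,\dots,x_m)$$
has orthonormal rows. By (RV), the conditional density of $O\mathbf e$ given the design is bounded by a constant. Thus $a_m=0$ and, since $d\ge2$,
$$\mathbb E|W|^{-3/2}\le C\,\mathbb ER^{3/4}\le C'.$$
It follows that $u_n(\eta)\le C'\eta^{1/2}$.

(4) A tilde on a vector here denotes its projection on the two given covariates. In both constructions $\tilde x_i$ has a bounded density. Given $\mathbf e\ne0$, the vector $\tilde\zeta$ has a density, so $\zeta\ne0$ almost surely. Hence $a_m=q^mP(\det\hat\Sigma\ne0)$.

Choose $\tau>0$ with $P(|e_1|\ge\tau)\ge2\tau$. Let $\mathcal G$ be the event that at least $\tau m+1$ of the $|e_i|$ are at least $\tau$. The binomial tail bound gives $P(\mathcal G^c)\le C\exp(-2c_1m)$ for some $c_1>0$.

On $\mathcal G$ we have $m^{-1}\sum_{i\ge2}e_i^2\ge\tau^3$. By (BC), the density of $\tilde\zeta$ given $\mathbf e$ and $x_1$ is then bounded by a constant. Since $|\zeta|\ge|\tilde\zeta|$, inequality (18) shows that $\mathcal G$ contributes at most $C\eta+o(1)$ to $u_n(\eta)$.

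To treat $\mathcal G^c$, fix $\mathbf e\ne0$. Let $e^*=|e_j|=\max_i|e_i|$ and $z=\sum_ix_ie_i/e^*$. Then $|x_j|\le|z|+\sum_{i\ne j}|x_i|$, so
$$\sum_i|x_i|^2\le2|z|^2+2m\sum_{i\ne j}|x_i|^2 .$$
We have $\mathbb E|z|\le Cm$. The bounded planar density of $\tilde x_j$ gives $\mathbb E(|z|^{-1}\mid x_i,\,i\ne j)\le C$. Consequently,
$$\mathbb E(|W|^{-1}\mid\mathbf e)\le\mathbb E(R/|\zeta|\mid\mathbf e)\le Cm^2/e^* .$$

Thus $\mathcal G^c\cap\{e^*>\exp(-c_1m)\}$ contributes at most $Cm^2\exp(-c_1m)=o(1)$. The event $\{0<e^*\le\exp(-c_1m)\}$ contributes at most the expression in (7). The event $\{e^*=0\}$ contributes nothing. □

**Proof of Lemma 2.** In the joint construction, $U_nW^0=\sqrt m\,\Sigma^{-1}n^{-1}\sum_{i\le n}x_i\epsilon_i$. For differences, $\Sigma=2\operatorname{Cov}X$ and
$$U_nW^0=\sqrt m\,\Sigma^{-1}\frac2{n-1}\sum_{i\le n}(X_i-\bar X)(\epsilon_i-\bar\epsilon).$$
In both cases $\sqrt{n/m}\,U_nW^0=L_n+o_p(1)$. As $\mathbb EW^0=0$, it suffices to prove
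$$\frac nm\operatorname{Var}U_n\{S(W)-HW^0\}\to0. \tag{19}$$

For $h>0$, let $g(w)=w/(|w|^2+h^2)^{1/2}$ and $H_h=\mathbb E\nabla g(N)$. The derivative $\nabla g$ is bounded and continuous, and $\|\nabla g(w)\|\le1/|w|$. By dominated convergence, $H_h\to H$ as $h\downarrow0$.

Put $f=g(W^0)-H_hW^0$ and $W'=W^0-y_1/\sqrt m$. Then
$$\sqrt m\{\mathbb E(f\mid y_1=y)-\mathbb Eg(W')\}=\left\{\int_0^1\mathbb E\nabla g(W'+sy/\sqrt m)\,ds-H_h\right\}y.$$
Since $W'\Rightarrow N$, this tends to zero for each $y$, and it is bounded by $C_h|y|$. Hence
$$m\operatorname{Var}\mathbb E(f\mid\xi_1)\le m\operatorname{Var}\mathbb E(f\mid y_1)\to0.$$
Also, $\operatorname{Var}f$ is bounded and $m/n\to0$. The second inequality in (2) therefore gives $(n/m)\operatorname{Var}U_nf\to0$.

The rest of the kernel in (19) is $f'=S(W)-g(W^0)-(H-H_h)W^0$. We have $(W,W^0)\Rightarrow(N,N)$, so the first inequality in (2) gives
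$$\limsup_n\frac nm\operatorname{Var}U_nf'\le4\mathbb E|S(N)-g(N)|^2+4\|H-H_h\|^2\operatorname{tr}V.$$
Letting $h\downarrow0$ proves (19). □

**Proof of Lemma 3.** We first replace $W$ by $W^0$. Put $\Delta=\Sigma^{-1}(\hat\Sigma-\Sigma)$, so that $W=(I+\Delta)^{-1}W^0$. Then
$$S(W)=S(W^0)-J(W^0)\Delta S(W^0)+O(\|\Delta\|^2),$$
with an absolute constant. For $\|\Delta\|\le1/2$ this follows from Taylor's formula and the scale invariance of $S$. For larger $\Delta$ it follows from $|S|\le1$, even when $\hat\Sigma$ is singular.

The fourth moment of $X$ gives $\mathbb E\|\Delta\|^2=O(1/m)$. The pair $(W^0,\sqrt m\Delta)$ has a centered Gaussian limit. Its two components are uncorrelated, hence independent, because $\epsilon$ has mean zero and is independent of $X$. By uniform integrability, the linear term has expectation $o(m^{-1/2})$. Thus
$$\mathbb ES(W)=\mathbb ES(W^0)+o(m^{-1/2}).$$

Next we smooth the sign. Let $h=m^{-1/3}$ and $S_h(w)=\mathbb ES(w+hN_0)$, where $N_0$ is standard normal. Expand to second order on $\{h|N_0|\le|w|/2\}$, where the linear term has mean zero, and use Chebyshev's inequality on the complement. This gives
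$$|S_h(w)-S(w)|\le C\min(1,h^2/|w|^2).$$
By (E) and $d\ge2$, $P(|W^0|\le s)\le Cs^2$ for $s\ge h$. Hence
$$\mathbb E|S_h(W^0)-S(W^0)|\le Ch^2\log(1/h)=o(m^{-1/2}).$$

Finally we use Fourier analysis. By scaling and rotation invariance, there is $C_d>0$ such that
$$|w|=C_d\int(1-\cos s^\top w)\,|s|^{-d-1}ds. \tag{20}$$
Apply this to $w+hN_0$, take expectations and differentiate in $w$. With $\varphi$ the characteristic function of $y_1$, Fubini's theorem gives
$$\sqrt m\,\mathbb ES_h(W^0)=C_d\int\exp(-h^2|s|^2/2)\,\sqrt m\operatorname{Im}\{\varphi(s/\sqrt m)^m\}\,\frac{s}{|s|^{d+1}}\,ds.$$

Since $y_1$ has mean zero and three moments,
$$\sqrt m\operatorname{Im}\{\varphi(s/\sqrt m)^m\}\to-\tfrac16\mathbb E(s^\top y_1)^3\exp(-s^\top Vs/2).$$
For a small $c>0$ and $|u|\le c$, we have $|\varphi(u)|\le\exp(-c|u|^2)$ and $|\operatorname{Im}\varphi(u)|\le C|u|^3$. The inequality $|\operatorname{Im}z^m|\le m|z|^{m-1}|\operatorname{Im}z|$ then bounds the left side by $C|s|^3\exp(-c|s|^2/2)$ on $|s|\le c\sqrt m$. The integral over $|s|>c\sqrt m$ tends to zero because $h\sqrt m=m^{1/6}$. By dominated convergence,
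$$\sqrt m\,\mathbb ES(W)\to-\frac{C_d}6\int\mathbb E(s^\top y_1)^3\,s\,\omega(s)\,ds.$$

The second-order term of $t\mapsto\mathbb E|N-t|$ at zero is $t^\top Ht/2$, by (4) and dominated convergence. Computing the same term from (20) gives $H=C_d\int ss^\top\omega(s)\,ds$. The limit above is therefore $Hb$. □

**Proof of Lemma 4.** We use the device of two independent randomizations, due to Hoeffding (1952). We may assume $m/n\to\gamma\in(0,1]$. Let $\mathbf k$ and $\mathbf k'$ be independent uniform $m$-subsets of $\{1,\dots,n\}$, independent of the data.

Let $D_{\mathbf k}$ be $\sqrt n$ times the difference between the fit to $\mathbf k$ and $\tilde\vartheta_n$. Linearizing both least squares estimators gives
$$D_{\mathbf k}=\sum_{i\le n}w_iy_i+o_p(1),\qquad w_i=\sqrt n\left(\frac{\mathbf 1\{i\in\mathbf k\}}m-\frac1n\right).$$
Let $w_i'$ be the weights for $\mathbf k'$. Then $\max_i|w_i|=O(n^{-1/2})$ and $\sum w_i^2=n/m-1$. Moreover,
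$$\sum_iw_iw_i'=\frac{n\,\#(\mathbf k\cap\mathbf k')}{m^2}-1=o_p(1),$$
because the intersection has mean size $m^2/n$ and variance at most $m$.

Lindeberg's theorem, applied conditionally on the subsets, shows that $(D_{\mathbf k},D_{\mathbf k'})$ converges to two independent copies of $D\sim\mathcal N(0,(1/\gamma-1)V)$. The function $w\mapsto|w-t|-|w|$ is bounded and continuous. Computing first and second moments therefore gives
$$\mathbb E\left(|D_{\mathbf k}-t|-|D_{\mathbf k}|\ \middle|\ \xi_1,\dots,\xi_n\right)\to\mathbb E(|D-t|-|D|)$$
in probability, for each $t$.

The left side is convex and is minimized at $T_n-L_n$. The right side has its unique minimum at zero, including when $\gamma=1$, where it equals $|t|$. The convexity facts of Section 3 give $T_n-L_n=o_p(1)$. □
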